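# Polynomial time complete disjunction properties in intermediate propositional logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arai proved that a generalized disjunction property of intuitionistic propositional logic is polynomial time complete. In his problem the two disjuncts are promised not to be both classical consequences of the strengthened antecedent. We consider the same problem for every finitely axiomatizable intermediate logic with the disjunction property. If the logic is valid in all finite forks, the problem is polynomial time complete. Otherwise integer factoring reduces to it in probabilistic polynomial time. For logics with the disjunction property that are axiomatized in one variable, the promise can be dropped, and a derivation of a disjunct can be computed in polynomial time.

---

An intermediate logic $L$ has the *disjunction property* (DP) if it contains $\alpha_0$ or $\alpha_1$ whenever it contains $\alpha_0\lor\alpha_1$. Minari and Wroński [17] showed that in such a logic $\Gamma\vdash_L\alpha_0\lor\alpha_1$ implies $\Gamma\vdash_L\alpha_i$ for some $i$, for every finite set $\Gamma$ of Harrop formulas. We ask how hard it is to find $i$ from a derivation of the disjunction.

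For intuitionistic logic $\mathsf{Ip}$ polynomial time suffices. Buss and Mints [5] proved this for empty $\Gamma$. Harrop antecedents are treated by Buss and Pudlák [6], who also proved P-hardness, and by Ferrari, Fiorentini and Fiorino [9, 10]. Arai [3] allowed any antecedent, strengthened by choosing one disjunct in each strictly positive disjunction. His main theorem says that finding $i$ is P-complete, under the promise that each strengthening is classically consistent with $\lnot(\alpha_0\land\alpha_1)$.

Less is known above $\mathsf{Ip}$. Extraction calculi are applied to some intermediate logics in [9], but to our knowledge they give only exponential bounds for the Kreisel–Putnam and Scott logics. The general method of Akbar Tabatabai and Jalali [1] covers no intermediate logic other than $\mathsf{Ip}$. For logics of bounded branching, Jeřábek [14] reduced the DP to disjoint NP pairs and characterized the complexity of Visser's rules by a special case of classical interpolation.

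In this note we determine, assuming that factoring is hard, to which finitely axiomatizable logics Arai's theorem extends. The *fork* $F_k$ ($k\ge1$) is the Kripke frame consisting of a root and $k$ maximal points. Let $L$ be finitely axiomatizable and have the DP.

- If $L$ is valid in every $F_k$, Arai's problem for $L$ is P-complete. If not, factoring reduces to it in probabilistic polynomial time (Theorem 6.2).
- If $L$ is axiomatized by formulas in one variable, as Scott's logic is, a derivation of a disjunct can be computed in polynomial time with no promise (Theorem 3.7, Corollary 5.1). This fails for two variables unless factoring is easy (Corollary 4.6).
- For the Gabbay–de Jongh logics, factoring reduces even to the DP with empty antecedent (Corollary 4.5).

The algorithms start from the feasible slash of [3, 9, 10], cf. also [12, 18], which we evaluate at several points at once. The DP of logics with one-variable axioms was investigated by Anderson [2], Wroński [21] and Sasaki [20]; our contribution there is the time bound. The lower bound turns a classical proof that a CNF has at most one solution into an $L$-derivation that decides each bit of the solution. To obtain such CNFs from factoring we adapt the Diffie–Hellman argument of Bonet, Pitassi and Raz [4].

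## 1 Natural deduction $\mathsf{NJp}+\xi$

Formulas are built from atoms by $\bot,\land,\lor,\to$. We put $\lnot\alpha:=\alpha\to\bot$ and $\top:=\lnot\bot$. *Harrop formulas* are generated from atoms and $\bot$ by conjunction and by passing from $\gamma$ to $\beta\to\gamma$ with $\beta$ arbitrary. In particular every negation is Harrop. For Kripke semantics see [7].

A finitely axiomatizable intermediate logic has the form $L=\mathsf{Ip}+\xi$ for a classical tautology $\xi$. The calculus $\mathsf{NJp}+\xi$ is the natural deduction system of [3] with the extra initial sequents $\Gamma\Rightarrow\sigma\xi$, for all substitutions $\sigma$. The logic is always fixed, and polynomials may depend on it. *Feasibly* means in polynomial time.

We work with the corresponding Hilbert calculus. It has finitely many intuitionistic axiom schemes, the scheme $\xi$, and modus ponens. The two calculi translate feasibly into each other. In one direction, read sequents as implications. In the other, given a Hilbert derivation $\varphi_1,\dots,\varphi_m$ from $\Gamma$, derive each $\Gamma,\varphi_1,\dots,\varphi_{i-1}\Rightarrow\varphi_i$ and join these sequents by the rules for $\to$. A *classical derivation* is one with $\xi=\lnot\lnot p\to p$, that is, a Frege proof.

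We use three standard facts freely.

- Substitution instances of a fixed derivable rule are feasibly derivable. Hence the choice of a finite axiomatization of $L$ does not matter.
- The deduction theorem is feasible.
- Glivenko's theorem is feasible: a classical derivation of a negation, or of $\bot$, from $\Gamma$ can be converted to an intuitionistic one.

Call a formula *monotone* if it is built from atoms, $\top$ and $\bot$ by $\land$ and $\lor$. The next proposition is the Gödel–Gentzen translation with a formula $\theta$ in the role of $\bot$.

**Proposition 1.1.** *Let $\mathcal K$ be a finite set of implications between monotone formulas, $\tau$ a substitution and $\theta$ a formula. Write ${\sim}\varphi$ for $\varphi\to\theta$. From a classical derivation of $\bot$ from $\mathcal K$ one feasibly obtains an intuitionistic derivation of $\theta$ from the formulas*
$$\tau\pi_0\to{\sim}{\sim}\tau\pi_1\qquad\text{for }(\pi_0\to\pi_1)\in\mathcal K.$$

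**Proof.** Put $t^g={\sim}{\sim}\tau t$ for atoms $t$, $\bot^g=\theta$, and $(\varphi\lor\chi)^g={\sim}{\sim}(\varphi^g\lor\chi^g)$. Let $g$ commute with $\land$ and $\to$. By induction on $\varphi$ we feasibly derive ${\sim}{\sim}\varphi^g\to\varphi^g$, and hence $\theta\to\varphi^g$. These give the translations of the classical axioms. So we obtain a derivation of $\theta$ from $\mathcal K^g$. For monotone $\pi$, another induction derives $\pi^g\leftrightarrow{\sim}{\sim}\tau\pi$. Therefore the displayed formulas yield $\mathcal K^g$. □

## 2 Immediately derivable formulas

Fix a finite set $\Phi$ of formulas that is closed under subformulas and contains $p\land q$, $p\lor q$, $p\to q$, $\lnot\lnot p\to p$ and all the axioms, including $\xi$.

Let $d$ be a derivation from $\Gamma$, and let $\Sigma_0$ be the set of subformulas of formulas in $d$ and $\Gamma$. A *window* is a substitution that maps the atoms of $\Phi$ into $\Sigma_0$. Put
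$$\Sigma=\{\sigma\varphi:\varphi\in\Phi,\ \sigma\text{ a window}\}.$$
There are polynomially many windows. The set $\Sigma$ includes $\Sigma_0$ and is closed under subformulas. Each compound member of $\Sigma$ is $\sigma\varphi$ for some window $\sigma$ and some compound $\varphi\in\Phi$.

**Definition 2.1.** For $S\subseteq\Sigma$ let $S_\sigma=\{\varphi\in\Phi:\sigma\varphi\in S\}$. The set $S$ is *closed* if, for every window $\sigma$, each member of $\Phi$ that follows intuitionistically from $S_\sigma$ belongs to $S_\sigma$. The members of the least closed superset of $X\subseteq\Sigma$ are *immediately derivable* from $X$. The classical versions of both notions are defined with classical consequence.

Within $\Sigma$, a closed set is closed under modus ponens, the rules for $\land$, and $\lor$-introduction.

**Proposition 2.2.** *The formulas immediately derivable from $X$ can be listed feasibly, together with intuitionistic derivations from $X$. The same holds for the classical notion and classical derivations.*

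**Proof.** There are finitely many valid rules with premises and conclusion in $\Phi$. Apply their instances under all windows until nothing new appears. This takes at most $|\Sigma|$ rounds. □

**Definition 2.3.** A *diagram* is a finite poset $U$ with an assignment, to each $u\in U$, of a nonempty family $\mathcal S(u)$ of closed sets that omit $\bot$. We require $\mathcal S(v)\subseteq\mathcal S(u)$ for $u\le v$. Put $S(u)=\bigcap\mathcal S(u)$. For $\alpha\in\Sigma$ define $u\mid\alpha$ (*$u$ slashes $\alpha$*) as follows.

1. If $\alpha$ is an atom or $\bot$, then $u\mid\alpha$ iff $\alpha\in S(u)$.
2. $u\mid\beta\land\gamma$ iff $u\mid\beta$ and $u\mid\gamma$.
3. $u\mid\beta\lor\gamma$ iff $u\mid\beta$ or $u\mid\gamma$.
4. $u\mid\beta\to\gamma$ iff $(\beta\to\gamma)\in S(u)$ and, for all $v\ge u$, $v\mid\beta$ implies $v\mid\gamma$.

**Proposition 2.4.**

(a) *If $u\mid\alpha$, then $\alpha\in S(u)$, and $v\mid\alpha$ for all $v\ge u$.*

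(b) *If $\alpha\in S(u)$ is Harrop, then $u\mid\alpha$.*

(c) *If $(\beta\to\gamma)\in S(u)$ and $\beta\notin S(v)$ for all $v\ge u$, then $u\mid\beta\to\gamma$.*

**Proof.** Part (a) follows by induction on $\alpha$, because $S(u)$ is closed and $S(u)\subseteq S(v)$. Part (c) follows from (a).

Part (b) is also proved by induction. The only nontrivial case is $\alpha=\beta\to\gamma$ with $\gamma$ Harrop. If $v\ge u$ and $v\mid\beta$, then $S(v)$ contains $\beta$ and $\alpha$, and hence $\gamma$. The induction hypothesis gives $v\mid\gamma$. □

Through a single window, the slash is ordinary forcing. Fix a window $\sigma$. For each set $S$ in the diagram, choose a finite Kripke model $W_S$ such that a formula $\varphi\in\Phi$ holds at all points of $W_S$ iff $\varphi\in S_\sigma$. One may take the disjoint union of finite models of $S_\sigma$ that refute the other members of $\Phi$. If $S$ is classically closed, we always take the set of classical valuations satisfying $S_\sigma$, ordered discretely. Each $W_S$ is nonempty, since $\bot\notin S$.

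The *local model at $\sigma$* is the disjoint union of $U$ and the models $W_S$, with $u$ placed below all of $W_S$ when $S\in\mathcal S(u)$. An atom $q$ of $\Phi$ is true at $u$ iff $u\mid\sigma q$. This valuation is persistent by Proposition 2.4(a).

**Proposition 2.5.** *In the local model at $\sigma$, for $u\in U$ and $\varphi\in\Phi$, we have $u\Vdash\varphi$ iff $u\mid\sigma\varphi$.*

**Proof.** Use induction on $\varphi$. Only implication needs comment. We have $u\Vdash\varphi_0\to\varphi_1$ iff two conditions hold: the formula is true throughout $W_S$ for each $S\in\mathcal S(u)$, and $v\Vdash\varphi_0$ implies $v\Vdash\varphi_1$ for each $v\ge u$ in $U$. By the choice of $W_S$ and the induction hypothesis, this is clause 4. □

The construction and this proof use only the sets $S_\sigma$ and the truth values of $u\mid\sigma q$, subject to Proposition 2.4(a). This amount of data does not depend on $d$.

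**Corollary 2.6** (Soundness). *The set $\{\alpha:u\mid\alpha\}$ is closed. If it contains $\Gamma$ and $\sigma\xi$ for every window $\sigma$, then it contains every line of $d$.* □

## 3 Polynomial time algorithms

Throughout this section $d$ is an $L$-derivation of $\alpha_0\lor\alpha_1$ from a set $\Gamma$ of Harrop formulas. Let $C$ be the least classically closed set that includes $\Gamma$. If $\bot\in C$, then Proposition 2.2 and Glivenko's theorem give intuitionistic derivations of both disjuncts from $\Gamma$. So we assume $\bot\notin C$.

### 3.1 Logics valid in all forks

Consider the diagram with one point $f$ and $\mathcal S(f)=\{C\}$. Each of its local models is a finite fork. Hence, if $\xi$ is valid in all finite forks, then $f\mid\sigma\xi$ for every window $\sigma$. By Proposition 2.4(b), $f$ slashes the members of $\Gamma$. Soundness gives $f\mid\alpha_0\lor\alpha_1$, and so $\alpha_i\in C$ for some $i$. With Proposition 2.2 this proves the following.

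**Theorem 3.1.** *Let $L$ be a finitely axiomatizable intermediate logic valid in all finite forks. From an $L$-derivation of $\alpha_0\lor\alpha_1$ from Harrop formulas $\Gamma$, one can compute in polynomial time an index $i$ and a classical derivation of $\alpha_i$ from $\Gamma$.*

### 3.2 Axioms in one variable

We now look for an $L$-derivation of $\alpha_i$.

The *Rieger–Nishimura ladder* is the Kripke model on $\{0,1,2,\dots\}$ in which $m$ sees $k$ iff $k=m$ or $k\le m-2$, and $p$ is true only at $0$. We recall two facts [7, 19].

- Two formulas in $p$ are intuitionistically equivalent iff they hold at the same points of the ladder.
- Each point $w$ of a finite Kripke model satisfies the same formulas in $p$ as exactly one point of the ladder, called the *type* of $w$. If $w$ has type $m$, then the types of the points $v\ge w$ are exactly the numbers seen by $m$.

Consequently, if $X$ is the set of types strictly above $w$, then for $m\ge1$,
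$$w\text{ has type }m\iff w\nVdash p\ \text{ and }\ X\setminus\{m\}=\{0,\dots,m-2\}.\tag{1}$$
For the direction from right to left, note that no $X$ satisfies the condition for two values of $m$. If all maximal points of a model agree on $p$, then all its types are at most $2$.

Define
$$\nu_0=\lnot p,\quad\nu_1=\lnot\lnot p,\quad\nu_2=\lnot\lnot p\to p,\quad\nu_{k+1}=\nu_k\to\nu_{k-1}\lor\nu_{k-2}\quad(k\ge2).$$
By induction, $\nu_k$ holds exactly at the types $0,\dots,k-1$ and $k+1$. These are the types that do not see $k$. So $\nu_k$ holds throughout a finite model iff the model has no point of type $k$. The formula $\nu_4$ is equivalent to Scott's axiom.

**Proposition 3.2.** *If an intermediate logic $L\ne\mathsf{Ip}$ has the DP and is axiomatized by formulas in one variable, then $L=\mathsf{Ip}+\nu_n$ for some $n\ge4$.*

**Proof.** Every proper upset of the ladder is finite, so $L$ has a strongest theorem in $p$. This theorem axiomatizes $L$. It is equivalent to a finite disjunction of formulas among $p,\nu_0,\nu_1,\dots$, because these define the rooted upsets. By the DP it is equivalent to one of them. Now $p,\nu_0,\nu_1$ are not tautologies. Each of the schemes $\nu_2,\nu_3$ yields $\lnot p\lor\lnot\lnot p$, contrary to the DP. □

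Fix $n\ge4$ and $\xi=\nu_n$. Then $\Phi$ contains $\nu_0,\dots,\nu_n$.

**Definition 3.3.** A formula $\psi\in\Sigma_0$ is *undecided* if $\psi\notin C$ and $\lnot\psi\notin C$. Let $T$ be the least closed set with the following properties.

- **(T1)** $T$ contains $\Gamma$, all negations that belong to $C$, and $\sigma\nu_n$ for all windows $\sigma$.
- **(T2)** If $\psi$ is undecided and $\nu_{n-1}(\psi)\in T$, then $(\lnot\lnot\psi\to\psi)\in T$.

The set $T$ is feasibly computable. Since $C$ has these properties, $T\subseteq C$. In particular $\bot\notin T$.

**Proposition 3.4** (Boundedness). *$T$ contains $\alpha_0$ or $\alpha_1$.*

**Proof.** Take the diagram with one point $r$ and $\mathcal S(r)=\{T\}$. By Proposition 2.4 and Soundness, it suffices to show $r\mid\sigma\nu_n$ for every window $\sigma$.

Suppose this fails, and put $\psi=\sigma p$. In the local model at $\sigma$, the part $W_T$ has no point of type $n$, by (T1). So $r$ has type $n$, and by (1) the types in $W_T$ are exactly $0,\dots,n-2$. Therefore $\nu_{n-1}(\psi)\in T$, while none of $\lnot\psi$, $\lnot\lnot\psi$ and $\lnot\lnot\psi\to\psi$ is in $T$. By (T1), neither $\lnot\psi$ nor $\lnot\lnot\psi$ is in $C$. Thus $\psi$ is undecided, which contradicts (T2). □

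It remains to justify (T2). Generate $T$ by listing first the formulas of (T1), and then adding one formula at a time, by a closure step or by (T2). Consider a step that adds $\lnot\lnot\psi\to\psi$ by (T2). Let $T'$ be the set of formulas listed before this step. Thus $\psi$ is undecided and $\nu_{n-1}(\psi)\in T'$.

The next proof builds part of the ladder below a countermodel, as in the study of exact one-variable formulas that goes back to de Jongh [15].

**Proposition 3.5.** *If $n\ne6$, an intuitionistic derivation of $\lnot\lnot\psi\to\psi$ from $T'$ can be constructed in time polynomial in the size of $d$ and $\Gamma$.*

**Proof.** Call $M\subseteq\Sigma$ *prime* if the following holds for all windows $\sigma$ and all $X,Y\subseteq\Phi$ with $\bigwedge X\to\bigvee Y$ in $\mathsf{Ip}$: if $X\subseteq M_\sigma$, then $Y$ meets $M_\sigma$. A prime set is closed and omits $\bot$. Moreover $W_M$ can be chosen rooted, because $\bigwedge M_\sigma\to\bigvee(\Phi\setminus M_\sigma)$ is not in $\mathsf{Ip}$.

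*Claim. No prime set includes $T'\cup\{\lnot\lnot\psi\}$ and omits $\psi$.*

Suppose $M$ is such a set. Form the diagram $U=\{u_3,\dots,u_{n-1}\}$, where $u_j\le u_k$ iff $j$ sees $k$ in the ladder. Put $\mathcal S(u_3)=\{C\}$, and $\mathcal S(u_j)=\{C,M\}$ for $j\ge4$.

We first show that no local model has a point of type $n$. Let $\sigma$ be a window and $\chi=\sigma p$. If $\chi\in C$, then $\lnot\lnot\chi\in C\cap M$ by (T1). If $\lnot\chi\in C$, then $\lnot\chi\in C\cap M$. In both cases the maximal points agree on $p$, and all types are at most $2$.

Now let $\chi$ be undecided. Then $W_C$ has points of both types $0$ and $1$. So $p$ fails on $U$, and $u_3$ has type $3$. Since $\sigma\nu_n\in M$, no point of $W_M$ has type $n$. Let $m$ be the type of the root of $W_M$. By (1) and induction on $j$, for $4\le j\le n-1$ we get
$$\text{type of }u_j=\begin{cases}3&\text{if }m\in\{0,1,3\},\\ j&\text{if }m=2,\\ 4&\text{if }m=4\text{ and }j=4,\\ 6&\text{if }m=4\text{ and }j\ge5,\\ m&\text{if }m\ge5.\end{cases}$$
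None of these values is $n$, since $3\le j<n$, $m\ne n$ and $n\ne6$. Hence $u\mid\sigma\nu_n$ for all $u\in U$ and all windows $\sigma$.

It follows that every $u\in U$ slashes every member of $T'$. Indeed $T'\subseteq C\cap M$. The members of $\Gamma$ and the negations in (T1) are covered by Proposition 2.4(b). A formula $\lnot\lnot\chi\to\chi$ added earlier by (T2) is covered by Proposition 2.4(c), because $\lnot\lnot\chi\notin C$. Closure steps are covered by Soundness.

In particular $u_{n-1}\mid\nu_{n-1}(\psi)$. Take a window with $\sigma p=\psi$. The root of $W_M$ forces $\lnot\lnot p$ but not $p$, so $m=2$. Then $u_{n-1}$ has type $n-1$ and does not force $\nu_{n-1}$. This contradiction proves the Claim.

We turn this argument into a derivation. Take an atom $t_\alpha$ for each $\alpha\in\Sigma$, to be read as "$\alpha\in M$". Let $\mathcal K$ consist of

- $\bigwedge_{\varphi\in X}t_{\sigma\varphi}\to\bigvee_{\varphi\in Y}t_{\sigma\varphi}$, for $\sigma,X,Y$ as in the definition of a prime set;
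- $\top\to t_\alpha$, for $\alpha\in T'\cup\{\lnot\lnot\psi\}$;
- $t_\psi\to\bot$.

Replace statements about membership in $C$ by their truth values. Definition 2.3 then unfolds "$u\mid\alpha$" into a Boolean formula $\langle u\mid\alpha\rangle$ in the new atoms. An occurrence of a subformula of $\alpha$ is copied at most once for each weakly increasing labelling, by elements of $U$, of the implications on the path to it. There are at most $(|\alpha|+1)^{|U|}$ such labellings, so $\langle u\mid\alpha\rangle$ has polynomial size.

The proof of the Claim establishes polynomially many assertions about these formulas. First come Proposition 2.4(a) and (b) for each $\alpha\in\Sigma$, in order of length. Next come the formulas $\langle u\mid\alpha\rangle$ for $\alpha\in T'$, in order of generation. Last comes $\bot$.

Each assertion concerns one window $\sigma$, and its proof uses only members of $\mathcal K$ and earlier assertions about the formulas in $\sigma\Phi$. By the remark after Proposition 2.5, the inference is valid for arbitrary truth values of the boundedly many expressions $t_{\sigma\varphi}$ and $\langle u\mid\sigma q\rangle$. So each step is an instance of one of finitely many classically valid rules. This gives, feasibly, a classical derivation of $\bot$ from $\mathcal K$.

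Apply Proposition 1.1 with $\tau t_\alpha=\alpha$ and $\theta=\psi$. The assumptions coming from the first group follow from instances of finitely many intuitionistic theorems. Those from the second group follow from $T'\cup\{\lnot\lnot\psi\}$. The last one is $\psi\to{\sim}{\sim}\bot$, a theorem. Thus we derive $\psi$ from $T'\cup\{\lnot\lnot\psi\}$, and the deduction theorem finishes the proof. □

For $n=6$ the case $m=4$ above produces the forbidden type. We use a whole copy of the countermodel instead.

**Proposition 3.6.** *The conclusion of Proposition 3.5 also holds for $n=6$.*

**Proof.** Let $f$ be the point from Section 3.1. Write $[\alpha]$ for $\top$ if $f\mid\alpha$, and for $\bot$ otherwise. Define a translation $\alpha^*$ of quadratic size. It commutes with $\bot,\land,\lor$, and
$$q^*=[q]\land q\ \text{ for atoms }q,\qquad(\beta\to\gamma)^*=[\beta\to\gamma]\land(\beta\to\gamma)\land(\beta^*\to\gamma^*).$$
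By induction on $\alpha\in\Sigma$ we feasibly derive
$$\alpha^*\to[\alpha]\land\alpha,\tag{2}$$
$$\alpha\to\alpha^*\qquad\text{if }\alpha\text{ is Harrop and }f\mid\alpha.\tag{3}$$
For (3) with $\alpha=\beta\to\gamma$ there are two cases. If $f\nmid\beta$, then (2) refutes $\beta^*$. Otherwise $f\mid\gamma$, and we combine $\beta^*\to\beta$, $\alpha$ and $\gamma\to\gamma^*$.

Fix a window $\sigma$, and take a new atom $q'$ for each atom $q$ of $\Phi$. For $\varphi\in\Phi$ define $\varphi^\circ$ by the same recursion, except that $q^\circ=q'$ and the constant for an implication $\varphi$ is $[\sigma\varphi]$. The substitution $q\mapsto\sigma q$, $q'\mapsto(\sigma q)^*$ turns $\varphi^\circ$ into $(\sigma\varphi)^*$.

We claim that, with the additional premises $q'\to[\sigma q]\land q$, the following inferences are intuitionistically valid.

1. From $X^\circ$ infer $\varphi^\circ$, if $X\cup\{\varphi\}\subseteq\Phi$ and $\varphi$ follows intuitionistically from $X$.
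2. From $\nu_6$ infer $\nu_6^\circ$. Here $\lnot\lnot p$ is a further premise if $\sigma p\in C$, and $\lnot p$ is a further premise if $\lnot\sigma p\in C$.
3. From $\nu_5^\circ$ infer $\nu_2$, if $\sigma p$ is undecided.

Let the premises hold throughout a finite model $W$. Build a model $W^+$ from $W$, the local model $\{f\}\cup W_C$, and a new point $\hat w$ for each $w\in W$. The point $\hat w$ lies below $f$, and below $v$ and $\hat v$ for every $v\ge w$. An atom $q$ is true at $\hat w$ iff $w\Vdash q'$. The additional premises make this valuation persistent. Proposition 2.5 and induction on $\varphi\in\Phi$ give
$$\hat w\Vdash\varphi\iff w\Vdash\varphi^\circ.$$
This proves inference 1. If $\sigma p$ is not undecided, the further premise of inference 2 makes all maximal points of $W^+$ agree on $p$. Then all types are at most $2$, and inference 2 follows.

Suppose $\sigma p$ is undecided. Then $f$ has type $3$. Type $4$ does not see type $3$, so all points of type $4$ lie in $W$. If $v\in W$ has type $2$, then $\hat v$ sees the types $2$ and $3$ but not $4$, so $\hat v$ has type $5$. This proves inference 3.

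For inference 2, neither $W$ nor $\{f\}\cup W_C$ has a point of type $6$. If $\hat w$ had type $6$, it would see a point of type $4$ in $W$, and hence some $v\ge w$ of type $2$. Then it would see $\hat v$, which has type $5$. But type $6$ does not see type $5$. This proves the claim.

As $\sigma$ varies, only finitely many inferences occur, so their instances are feasibly derivable. Their additional premises are instances of (2). We now derive $\alpha^*$ from $T'$ for each $\alpha\in T'$, in order of generation.

- For $\Gamma$ and the negations in (T1), use Proposition 2.4(b) and (3).
- For $\sigma\nu_6$, use inference 2. Its premises become members of $T'$.
- For an earlier formula $\lnot\lnot\chi\to\chi$ from (T2), Proposition 2.4 shows that $f$ slashes it and does not slash $\lnot\lnot\chi$. So (2) refutes $(\lnot\lnot\chi)^*$, and all three conjuncts of the translation follow.
- For closure steps, use inference 1.

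Finally, inference 3 leads from $\nu_5(\psi)^*$ to $\lnot\lnot\psi\to\psi$. □

The formulas in (T1) have feasible $L$-derivations from $\Gamma$, by Proposition 2.2 and Glivenko's theorem. Each of the at most $|\Sigma|$ later members of $T$ has a derivation from its predecessors, within one fixed polynomial bound. Concatenate these derivations and apply Boundedness. The case $L=\mathsf{Ip}$ is in [3], so Proposition 3.2 gives the following.

**Theorem 3.7.** *Let $L$ be an intermediate logic that has the DP and is axiomatized by formulas in one variable. From an $L$-derivation of $\alpha_0\lor\alpha_1$ from Harrop formulas $\Gamma$, one can compute in polynomial time an index $i$ and an $L$-derivation of $\alpha_i$ from $\Gamma$.*

## 4 Logics omitting a fork

For $k\ge1$ put $Q=q_0\lor\dots\lor q_k$ and
$$\beta_k=\Bigl(\bigwedge_{i<j\le k}\lnot(q_i\land q_j)\land\bigwedge_{i\le k}(\lnot q_i\to Q)\Bigr)\to Q.$$
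The following is a special case of Jankov's argument on characteristic formulas, cf. [7].

**Proposition 4.1.** *If an intermediate logic $L$ is not valid in some finite fork, then $\beta_k\in L$ for some $k\ge1$.*

**Proof.** Since $F_1$ is a p-morphic image of $F_2$, some $F_{k+1}$ with $k\ge1$ refutes a theorem of $L$. Suppose $\beta_k\notin L$. In the canonical model of $L$, take a point $w$ that forces the premise of $\beta_k$ but not $Q$.

Map $v\ge w$ to the $i$-th maximal point of $F_{k+1}$ if $v\Vdash q_i$, and to the root if $v\nVdash Q$. A point of the second kind forces no $\lnot q_i$. So this map is a p-morphism onto $F_{k+1}$. The preimage of each upset is defined by $\top$ or by a disjunction of some of the $q_i$. Hence a substitution instance of the refuted theorem fails at $w$, which is impossible. □

Let $A(\bar x)$ be a CNF in $x_1,\dots,x_m$ whose clauses have one to three literals. We identify a nonempty set of literals with its conjunction. Let $\Gamma_A$ consist of the formulas $\lnot\rho$, where $\rho$ is the set of complements of the literals of a clause. Thus $\Gamma_A$ is Harrop and classically equivalent to $A$. A *uniqueness proof* for $A$ is a classical derivation of
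$$A(\bar x)\land A(\bar x')\to\bigwedge_i(x_i\leftrightarrow x_i').$$

**Proposition 4.2.** *Fix $k\ge1$. From a uniqueness proof for $A$ one feasibly obtains a derivation, in $\mathsf{Ip}+\beta_k$, of $\theta=\bigwedge_i(\lnot x_i\lor\lnot\lnot x_i)$ from $\Gamma_A$.*

**Proof.** A *term* is a nonempty set of at most $k+3$ literals in $\bar x$. Two terms *clash* if one contains the complement of a literal of the other. Take an atom $t_\rho$ for each term $\rho$. Let $\mathcal K$ consist of the following polynomially many implications.

- **(K1)** $t_\rho\to t_{\rho'}$, for $\rho\subseteq\rho'$.
- **(K2)** $t_{\rho\cup\{x_i\}}\land t_{\rho\cup\{\lnot x_i\}}\to t_\rho$, for $|\rho|\le k+2$.
- **(K3)** $\top\to t_\rho$, for $\lnot\rho\in\Gamma_A$.
- **(K4)** $\top\to t_{\rho_0}\lor\dots\lor t_{\rho_k}$, for pairwise clashing $\rho_0,\dots,\rho_k$.
- **(K5)** $\bigwedge_i(t_{\{x_i\}}\lor t_{\{\lnot x_i\}})\to\bot$.

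We first refute $\mathcal K$ classically. Call $\rho$ *live* if $t_\rho$ is false. Call $\rho$ *rigid* if it is live, $|\rho|\le k$, and there is no $i$ such that both $\rho\cup\{x_i\}$ and $\rho\cup\{\lnot x_i\}$ are live.

Every live term $\{\ell\}$ extends to a rigid term. Suppose not, and put $\eta_0=\{\ell\}$. For $j<k$, the live term $\eta_j$ has at most $k$ literals and is not rigid. So for some $i$ both $\eta_{j+1}=\eta_j\cup\{x_i\}$ and $\rho_j=\eta_j\cup\{\lnot x_i\}$ are live. Then $\rho_0,\dots,\rho_{k-1},\eta_k$ are live and clash pairwise, contrary to (K4).

For rigid $\rho$, define an assignment $\bar a^\rho$ by $a_i^\rho=\lnot t_{\rho\cup\{x_i\}}$. If $\rho\cup\{\ell\}$ is live, then $\bar a^\rho$ satisfies $\ell$. This holds by definition for positive $\ell$ and by rigidity for negative $\ell$. By (K1), $\bar a^\rho$ therefore satisfies every live term that includes $\rho$.

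Given a clause of $A$, at most three uses of (K2) extend $\rho$ to a live term with a literal on each variable of the clause. By (K1) and (K3), this term contains a literal of the clause. Hence $\bar a^\rho$ satisfies $A$.

By (K5), both $\{x_i\}$ and $\{\lnot x_i\}$ are live for some $i$. Extend them to rigid terms $\rho$ and $\rho'$. Then $\bar a^\rho$ and $\bar a^{\rho'}$ satisfy $A$ and differ at $i$. Substituting them into the uniqueness proof gives a contradiction.

Every case distinction in this argument ranges over a bounded number of variables, clauses and terms. The uniqueness proof is used once for each pair $\rho,\rho'$. So the classical refutation is constructed feasibly.

Now apply Proposition 1.1 with $\tau t_\rho=\lnot\rho$ and the given $\theta$. The instances of (K1)–(K3) follow intuitionistically from $\Gamma_A$. The assumption coming from (K5) is the theorem $\theta\to{\sim}{\sim}\bot$.

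For (K4) we assume $\bigvee_i\lnot\rho_i\to\theta$ and must derive $\theta$. Put
$$\gamma_i=\lnot\lnot\rho_i\ \ (i<k),\qquad\gamma_k=\bigwedge_{i<k}\lnot\rho_i.$$
These formulas are pairwise inconsistent, and $\rho_i\to\gamma_i$ is derivable for each $i\le k$. The formula $\theta$ implies each $\lnot\rho_i\lor\lnot\lnot\rho_i$, and hence implies $\bigvee_j\gamma_j$. So from $\lnot\gamma_i$ we obtain in turn $\lnot\rho_i$, $\theta$ and $\bigvee_j\gamma_j$. An instance of $\beta_k$ now gives $\bigvee_j\gamma_j$.

For $j<k$ the formula $\gamma_j$ implies $\lnot\rho_k$, and $\gamma_k$ implies $\lnot\rho_0$. Our assumption therefore yields $\theta$. Apart from extracting conjuncts of $\theta$, this derivation has boundedly many steps. □

We need CNFs that have uniqueness proofs and whose solutions are hard to find. We use two results on the theory $VTC^0$.

- It proves the totality, with the defining equations, of iterated multiplication and of division with remainder for binary integers (Jeřábek [13]).
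- After symbols for its definable functions are added, it has induction on unary numbers for $\Sigma^B_0$ formulas. These functions are computed by uniform polynomial size Boolean formulas, and the propositional translations of a $\Sigma_0^B$ theorem have feasibly constructible Frege proofs (Cook and Nguyen [8]).

The interchange of exponents in the next proof comes from [4], and the method of splitting $N$ from Miller [16]. The additional step is to recompute the exponent from the power it produces. This makes the entire solution provably unique.

**Proposition 4.3.** *A probabilistic polynomial time algorithm maps each odd $N>1$ to a CNF $A$ as above and a uniqueness proof for $A$. With probability at least $1/2$, $A$ has a solution, and the prime factorization of $N$ is feasibly computable from this solution and the random choices.*

**Proof.** Let $N$ have $m$ bits. Choose $v_1,\dots,v_{2m}$ independently and uniformly in $(\mathbb Z/N)^\times$. Let $r$ be the odd part of the order of this group, and let $0\le b<r$ satisfy $2^mb\equiv1\pmod r$. Write $v_h=u_hw_h$, where the order of $u_h$ is a power of $2$ and the order of $w_h$ is odd. Put $y_h=v_h^{2^m}$. Modulo $N$,
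$$y_h^b=w_h\qquad\text{and}\qquad y_h^{2^mb}=y_h.\tag{4}$$

Let $P$ and $P'$ be distinct maximal prime powers dividing $N$. The residues of $u_h$ modulo $P$ and $P'$ are independent uniform elements of nontrivial cyclic $2$-groups. So their orders differ with probability at least $1/2$. When they differ, one of the numbers $\gcd(u_h^{2^j}-1,N)$, $0\le j\le m$, is divisible by exactly one of $P,P'$. Each such gcd is a product of maximal prime powers of $N$, because reduction from an odd prime power to its prime has a kernel of odd order.

Call $\bar v$ *good* if these gcds separate every pair $P,P'$. The probability of failure is at most $m^24^{-m}\le1/4$, which leaves room for the error in sampling $\bar v$. For good $\bar v$, the numbers $w_h$ feasibly determine the $u_h$, the prime powers, the primes, and finally $b$. Hence we can feasibly build a Boolean circuit $G$ with $m$ outputs, depending on $N$ and $\bar v$, such that $G(w_1,\dots,w_{2m})=b$ whenever $\bar v$ is good.

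Compute the constants $y_{h,i}=y_h^{2^i}\bmod N$ for $i<3m$. For a number $a$ with bits $a_0,\dots,a_{m-1}$, let
$$z_{h,j}(a)=\prod_{i<m}y_{h,i+j}^{\,a_i}\bmod N\qquad(j<2m),$$
expressed by the Boolean formulas mentioned above. Its value is $y_h^{2^ja}\bmod N$. Consider the conditions
$$z_{h,j+m}(a)=y_{h,j}\quad\text{for all }h\text{ and all }j<m,\tag{5}$$
$$a=G\bigl(z_{1,0}(a),\dots,z_{2m,0}(a)\bigr).\tag{6}$$
Let $A$ be the usual CNF for (5) and (6), with one auxiliary variable for each gate. If $\bar v$ is good, then by (4) $a=b$ gives a solution. From $b$ we recover the $w_h$, and hence the factorization.

It remains to construct the uniqueness proof, for arbitrary $\bar v$. Suppose $a$ and $a'$ both satisfy (5). Modulo $N$,
$$z_{h,0}(a)\equiv\prod_{i<m}y_{h,i}^{\,a_i}=\prod_{i<m}z_{h,i+m}(a')^{a_i}\equiv\prod_{i<m}\prod_{j<m}y_{h,i+j+m}^{\,a_ia'_j}.$$
The last expression is symmetric in $a$ and $a'$, so $z_{h,0}(a)=z_{h,0}(a')$.

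This argument works for any table of numbers $y_{h,i}$, and it goes through in $VTC^0$. That products respect congruence is proved by induction on the number of factors. The identity $\prod_i(c_ic_i')=\prod_ic_i\prod_ic_i'$ is proved in the same way, and one more induction interchanges a double product. So we feasibly obtain classical derivations of $z_{h,0}(a)=z_{h,0}(a')$ from the two copies of (5).

Each copy of $A$ proves, gate by gate, that its auxiliary variables for the $z_{h,j}$ are equivalent to the formulas they name. Hence the two copies of $G$ have equal inputs, and gate by gate they have equal outputs. By (6), $a=a'$. A last pass through the gates shows that all auxiliary variables agree. □

Suppose $L$ contains $\beta_k$. Remove the powers of $2$ from a given integer, and apply Propositions 4.3 and 4.2. For each variable $x_i$ we get an $L$-derivation of $\lnot x_i\lor\lnot\lnot x_i$ from $\Gamma_A$.

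If $A$ is satisfiable, its solution is unique. By Glivenko's theorem and classical soundness, exactly one disjunct is then derivable from $\Gamma_A$, and it tells the value of $x_i$. A proposed factorization can be checked, so the answers received for unsatisfiable $A$ do no harm. With Proposition 4.1 we obtain the following.

**Theorem 4.4.** *Let $L$ be a finitely axiomatizable intermediate logic that is not valid in some finite fork. Consider any oracle which, given an $L$-derivation of $\lnot x\lor\lnot\lnot x$ from a classically satisfiable set $\Gamma$ of negations, names a disjunct derivable from $\Gamma$ whenever there is one. With this oracle, integers can be factored in probabilistic polynomial time.*

For $k\ge2$, the Gabbay–de Jongh logic $\mathsf{GJ}_k$ is the logic of the finite trees in which each point has at most $k$ immediate successors. It is finitely axiomatizable and has the DP [11].

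**Corollary 4.5.** *For each $k\ge2$, factoring reduces in probabilistic polynomial time to finding a $\mathsf{GJ}_k$-provable disjunct from a $\mathsf{GJ}_k$-derivation of a disjunction with no assumptions.*

**Proof.** Let $\beta_k'$ result from $\beta_k$ by replacing $\bot$ with a new atom $e$. We show that $\beta_k'\in\mathsf{GJ}_k$. In a finite tree, let $w$ be maximal among the points that force the premise of $\beta_k'$ but not $Q$. For each $i$, the point $w$ forces neither $q_i$ nor $q_i\to e$. So some immediate successor $w_i$ does not force $q_i\to e$. Then $w_i$ forces no $q_j$ with $j\ne i$. By maximality it forces $Q$, and hence $q_i$. Thus $w$ has at least $k+1$ immediate successors.

Put $\gamma=\bigwedge\Gamma_A$ and $\delta=\lnot\gamma$. Apply Friedman's translation $\varphi\mapsto\varphi^\delta$ to the derivation from Proposition 4.2. It replaces $\bot$ by $\delta$ and each atom $x$ by $x\lor\delta$. The intuitionistic axioms remain feasibly derivable, and instances of $\beta_k$ become instances of $\beta_k'$.

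From $\gamma$ one feasibly derives $\varphi^\delta\leftrightarrow\varphi$. Hence $(\lnot\varphi)^\delta$ is feasibly equivalent to $\gamma\to\lnot\varphi$. So the assumptions $\Gamma_A$ become theorems, and we obtain derivations of $(\gamma\to\lnot x_i)\lor(\gamma\to\lnot\lnot x_i)$. For satisfiable $A$, the provable disjunct again tells the value of $x_i$. □

**Corollary 4.6.** *Unless integers can be factored in probabilistic polynomial time, Theorem 3.7 fails for axioms in two variables.*

**Proof.** Let $\gamma_0=\lnot p$, $\gamma_1=\lnot\lnot p\land\lnot q$ and $\gamma_2=\lnot\lnot p\land\lnot\lnot q$. Put $\gamma=\gamma_0\lor\gamma_1\lor\gamma_2$ and $\xi=\bigwedge_i(\lnot\gamma_i\to\gamma)\to\gamma$. This formula fails in $F_3$ when the maximal points satisfy $\gamma_0,\gamma_1,\gamma_2$ respectively. It is valid in $F_2$, where every point forces some $\lnot\gamma_i$. By Theorem 4.4, it suffices to show that $L=\mathsf{Ip}+\xi$ has the DP.

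Use Aczel's slash, that is, Definition 2.3 for all formulas, with one point $u$ and $S(u)=L$. If the premise of $\sigma\xi$ is slashed, then $\sigma\gamma\in L$. Any two classical valuations are the maximal points of a model on $F_2$, so they satisfy the same $\sigma\gamma_i$. This formula is thus a tautology and a conjunction of negations. Therefore it belongs to $L$ and is slashed. So all instances of $\xi$ are slashed, and hence so are all theorems of $L$. The DP follows. □

## 5 A generalized DP

We recall the setting of [3]. An occurrence of a subformula is *strictly positive* if it does not lie in the premise of an implication. A *choice* $\kappa$ for a finite set $\Gamma$ selects one disjunct of each strictly positive occurrence of a disjunction in $\Gamma$. Replacing these disjunctions by the selected disjuncts gives a set $\Gamma(\kappa)$ of Harrop formulas.

By induction on formulas, the members of $\Gamma$ are feasibly derivable from $\Gamma(\kappa)$. So a derivation from $\Gamma$ feasibly becomes a derivation from $\Gamma(\kappa)$. Theorem 3.7 therefore extends Arai's algorithm as follows.

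**Corollary 5.1.** *Let $L=\mathsf{Ip}+\xi$ have the DP and be axiomatizable by formulas in one variable. Given an $(\mathsf{NJp}+\xi)$-derivation of $\Gamma\Rightarrow\alpha_0\lor\alpha_1$ and a choice $\kappa$, one can compute in polynomial time an index $i$ and an $(\mathsf{NJp}+\xi)$-derivation of $\Gamma(\kappa)\Rightarrow\alpha_i$.*

## 6 Polynomial time completeness

Let $L=\mathsf{Ip}+\xi$ have the DP. The problem $\mathrm{GDP}(L)$ is as follows.

- *Input:* an $(\mathsf{NJp}+\xi)$-derivation of $\Gamma\Rightarrow\alpha_0\lor\alpha_1$, and a choice $\kappa$.
- *Promise:* $\Gamma(\kappa')\cup\{\lnot(\alpha_0\land\alpha_1)\}$ is classically satisfiable for every choice $\kappa'$.
- *Output:* the index $i$ such that $\Gamma(\kappa)\vdash_L\alpha_i$.

The index exists by the theorem of Minari and Wroński, and it is unique by the promise. The main theorem of [3] concerns $\mathrm{GDP}(\mathsf{Ip})$. Its hardness part carries over to every $L$. We include the short reduction from circuits, cf. [6].

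**Proposition 6.1.** *$\mathrm{GDP}(L)$ is P-hard under logarithmic space reductions.*

**Proof.** Given a circuit of NAND gates, take atoms $g^0,g^1$ for each node $g$. Let $\Gamma$ contain $g^0\lor g^1$ for each input node $g$. For each gate $e$ with arguments $g,h$, let it contain the four formulas $g^a\land h^b\to e^{1-ab}$, where $a,b\in\{0,1\}$. Derive $e^0\lor e^1$ gate by gate, ending with $o^0\lor o^1$ for the output $o$. This derivation can be written in logarithmic space.

A choice $\kappa$ is an input to the circuit. The valuation that makes $g^a$ true iff $g$ has value $a$ satisfies $\Gamma(\kappa)$ and $\lnot(o^0\land o^1)$. So the promise holds, and the derivable disjunct gives the value of the circuit. □

Suppose $L$ is valid in all finite forks. Theorem 3.1 feasibly finds an $i$ such that $\alpha_i$ follows classically from $\Gamma(\kappa)$. By the promise, $\alpha_{1-i}$ does not follow classically, so it is not $L$-derivable from $\Gamma(\kappa)$. Hence $i$ is the required output.

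Suppose instead that $L$ fails in some finite fork. A satisfiable set $\Gamma$ of negations has only the empty choice, and it is consistent with $\lnot(\lnot x\land\lnot\lnot x)$. So every solver for $\mathrm{GDP}(L)$ is an oracle as in Theorem 4.4. This completes the proof of the main result.

**Theorem 6.2.** *Let $L$ be a finitely axiomatizable intermediate logic with the DP.*

1. *If $L$ is valid in all finite forks, then $\mathrm{GDP}(L)$ is P-complete under logarithmic space reductions.*
2. *Otherwise integer factoring reduces to $\mathrm{GDP}(L)$ in probabilistic polynomial time.*

*Hence, if factoring has no probabilistic polynomial time algorithm, then $\mathrm{GDP}(L)$ is polynomial time complete exactly when $L$ is valid in all finite forks.*

**Remark.** The criterion is decidable from $\xi$. If $\xi$ has $s$ atoms, it suffices to test $F_{2^s}$, since maximal points with the same valuation can be merged or duplicated.

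Some complexity assumption is needed in the last sentence of the theorem. The output of $\mathrm{GDP}(L)$ is the index $i$ for which $\Gamma(\kappa)\cup\{\lnot\alpha_{1-i}\}$ is satisfiable. So if $\mathrm P=\mathrm{NP}$, the problem is solvable in polynomial time for every such $L$.
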